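# Max-Information, Gaussian Noise, and Rounds of Adaptivity

Claude

*Autonomous unpublished manuscript*

## Abstract

Rogers, Roth, Smith and Thakkar bounded the max-information of $(\epsilon,\delta)$-differentially private algorithms on independent data, so that $p$-values can be corrected after an analyst has seen answers perturbed by Gaussian noise. The privacy guarantee of such answers does not depend on how many rounds of adaptivity the analyst uses. We ask whether the necessary correction does, and we determine the dependence.

Let $K=n\rho$, where $n$ is the sample size and $\rho\le 1$ is the total concentrated-privacy budget. The worst-case $\beta$-approximate max-information of $m$ rounds of Gaussian answers is
$$\Theta\big(K+K^{1-2^{-m}}\ln(1/\beta)\big),$$
with constants independent of $m$, provided that $K$ exceeds an absolute constant and the second term is at most $n$. For constant $m$ this improves on every bound that can be derived from the privacy guarantee alone, and for fixed $\beta$ the value is $(1/2+o(1))K$. After $\log_2\ln K$ rounds it is $\Theta(K\ln(1/\beta))$. We deduce the optimal $p$-value correction for every number of rounds, up to constants in the exponent. We also show that $s$ arbitrary bits released before the Gaussian answers raise the worst-case max-information to $\Theta(K+K^{1-2^{-m}}s)$.

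## 1 Introduction

An analyst who explores a dataset and then tests a hypothesis on the same data must correct for the exploration. Dwork et al. [DFH+15] introduced *max-information* to measure the dependence that exploration creates. Rogers, Roth, Smith and Thakkar [RRST16] showed that it yields valid $p$-value corrections, and bounded it for approximately differentially private algorithms on product distributions. Two of their motivations were to allow Gaussian noise and to allow advanced composition of many private tests.

In both applications the exploration enters the bound only through its privacy parameters. These are the same whether the analyst submits all queries at once or reads each answer before choosing the next query. We ask whether these two analysts need the same correction.

### 1.1 Post-Selection Testing with Gaussian Answers

All information quantities are in nats. We write $X\otimes Y$ for a pair of independent variables with the same marginals as $X$ and $Y$.

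**Definition 1.1** ([DFH+15, RRST16]). The *$\beta$-approximate max-information* $I^\beta_\infty(X;Y)$ is the least $k$ such that, for every event $\mathcal O$,
$$\Pr[(X,Y)\in\mathcal O]\le e^k\Pr[X\otimes Y\in\mathcal O]+\beta .$$
A function $\gamma$ is a *valid $p$-value correction function* for a selection procedure if, for every $\alpha$, rejecting the selected null hypothesis when its $p$-value is at most $\gamma(\alpha)$ gives a false discovery with probability at most $\alpha$.

If $I_\infty^\beta\le k$ for all i.i.d. inputs, then $\gamma(\alpha)=e^{-k}\max(\alpha-\beta,0)$ is valid [RRST16].

Datasets lie in $\mathcal X^n$ for a finite set $\mathcal X$, whose size does not enter our bounds. Two datasets are *neighbors* if they differ in one entry.

**Definition 1.2** (Gaussian protocol). An *$m$-round Gaussian protocol with budget $\rho$* has parameters $\rho_1+\dots+\rho_m\le\rho$. In round $j$, the analyst uses the earlier answers and data-independent coins to choose a query $f_j:\mathcal X^n\to\mathbb R^{d_j}$ with
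$$\|f_j(x)-f_j(x')\|^2\le 2\rho_j\quad\text{for all neighbors }x,x'.$$
The answer is $Y_j=f_j(X)+N_j$, where $N_j$ is a fresh standard Gaussian vector. The output consists of the coins and the transcript $Y=(Y_1,\dots,Y_m)$.

The dimensions $d_j$ are arbitrary, so a round can contain many scalar queries. For every $m$, such a protocol satisfies $\rho$-zero-concentrated differential privacy [BS16] and $\sqrt{2\rho}$-Gaussian differential privacy [DRS22]. Both guarantees are already tight for one query. Throughout, we write
$$K=n\rho,\qquad \zeta=K^{2^{-m}},\qquad K_m=K/\zeta=K^{1-2^{-m}} .$$
Converting to $(\epsilon,\delta)$-differential privacy and applying [RRST16] gives max-information $O(K\ln(n/\beta))$, whenever the resulting $\epsilon$ is at most $1/2$.

### 1.2 Our Results

Let $\mathcal I_m(n,\rho,\beta)$ be the supremum of the $\beta$-approximate max-information between the data and the output. The supremum is over finite domains, i.i.d. data distributions, and $m$-round Gaussian protocols with budget $\rho$. Below, $K_0$ and all implied constants are absolute.

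**Theorem 1.3.** *Let $\rho\le1$, $K\ge K_0$, $m\ge1$ and $0<\beta\le1/2$.*

1. *If $K_m\ln(1/\beta)\le n$, then $\mathcal I_m(n,\rho,\beta)=\Theta\big(K+K_m\ln(1/\beta)\big)$. The upper bound holds without this condition.*
2. *If $K\to\infty$ and $\ln(1/\beta)=o(K^{2^{-m}})$, then $\mathcal I_m(n,\rho,\beta)=(1/2+o(1))K$.*

The coefficient of $\ln(1/\beta)$ is thus $K^{1/2}$ for one round, $K^{3/4}$ for two, and $K^{7/8}$ for three. Part 2 applies to every fixed $\beta$ when $\log_2\ln K-m\to\infty$. On the other hand, $K_m\ge K/e$ once $m\ge\log_2\ln K$.

The lower bounds exhibit actual false discoveries, so they constrain every correction function.

**Corollary 1.4.** *Let $\rho\le1$, $K\ge K_0$, $0<\alpha\le1/2$ and $K_m\ln(1/\alpha)\le n$. The best correction valid for all selections made by $m$-round Gaussian protocols with budget $\rho$ is*
$$\gamma(\alpha)=\exp\big(-\Theta(K+K_m\ln(1/\alpha))\big).$$

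The second main theorem of [RRST16] shows that a short message followed by an approximately private algorithm can reveal the entire dataset. We find how much is revealed when the second algorithm is a Gaussian protocol.

**Corollary 1.5.** *Let $\rho\le1$, $K\ge K_0$ and $0<\beta\le1/2$. Run any algorithm with $s$ output bits, followed by an $m$-round Gaussian protocol with budget $\rho$ that may depend on those bits. On product distributions, the composition has*
$$I_\infty^\beta=O\big(K+K_m(s+\ln(1/\beta))\big).$$
*If $K_ms\le n$, some such composition has $I_\infty^{1/2}=\Omega(K+K_ms)$.*

#### 1.2.1 Further Interpretation

A bound that uses only the privacy guarantee of a Gaussian protocol must hold for all $m$. By Theorem 1.3, it cannot be smaller than $\Omega(K\ln(1/\beta))$ when $\rho\ln(1/\beta)\le1$. For example, take $K=\sqrt n$ and $\alpha=1/n$. Any constant number of rounds permits the threshold $\gamma=e^{-(1/2+o(1))K}$, whereas the privacy guarantee justifies only $n^{-\Theta(K)}$.

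Even one Gaussian answer behaves differently from a pure $\epsilon$-differentially private algorithm. The max-information of the latter is $O(\epsilon^2n+\ln(1/\beta))$ [DFH+15], with no growing coefficient on $\ln(1/\beta)$.

Our results also apply to advanced composition of private accept/reject tests. Independently randomized $\epsilon_l$-differentially private tests, run in $m$ batches, can be implemented by an $m$-round Gaussian protocol with budget $\pi\sum_l\epsilon_l^2$ (Lemma 2.2). The lower bound $\Omega(K_m\ln(1/\beta))$ uses only such tests.

We do not prove the upper bound for batches of general pure differentially private algorithms with more than two outputs. The queries in the lower bound are not sums over records, and we make no claim of efficiency for them. We have not optimized constants other than the leading $1/2$.

### 1.3 Other Related Work

Bun and Steinke [BS16] bound the *mutual* information of a $\rho$-zero-concentrated private algorithm on independent data by $n\rho$. The effect of rounds therefore appears only in the tail of the information density. Bun et al. [BGH+23] use the bound of [RRST16] to relate privacy to replicability. Lampert, Cairney-Leeming and Zakerinia [LCZ26] give explicit max-information bounds for $(\epsilon,\delta)$-private and Rényi-private algorithms. Bounds in terms of these parameters are subject to the barrier described above.

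Steinke [Ste25] asked whether private selection can be carried out with Gaussian answers alone, and Leeman and Manurangsi [LM25] gave a nearly optimal algorithm. Our lower bound uses two ideas found in their work: a candidate with a large lead is cheap to identify, and randomly thinning the candidates enlarges the lead. It also uses the exponential race behind the Poisson functional representation [LE18].

Our upper bound uses Marton's coupling [Mar96] and Talagrand's transportation inequality [Tal96]. The choice of coordinates in Lemma 3.5 is an average-entropy version of the density-restoring and presampling arguments of [Unr07, GLM+16, CDGS18].

## 2 Preliminaries

Fix a product distribution $\mu=P_1\otimes\dots\otimes P_n$ and restrict each coordinate to its support. For $S\subseteq[n]$, we write $x_S$ and $x_{-S}$ for the coordinates inside and outside $S$. Hamming distance is denoted by $\operatorname{dist}$, the $L^2$ norm of a random variable by $\|\cdot\|_{L^2}$, and the standard Gaussian law by $\mathcal N$.

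For a random dataset $U$ and side information $W$, define
$$D(U_S\mid W)=\mathbb E\,\mathrm{KL}\big(\mathrm{law}(U_S\mid W)\,\big\|\,\mu_S\big).$$
This is finite. For disjoint $S,T$, the chain rules are
$$D(U_S\mid W,W')=D(U_S\mid W)+I(U_S;W'\mid W),\tag{1}$$
$$D(U_{S\cup T}\mid W)=D(U_T\mid W)+D(U_S\mid U_T,W).\tag{2}$$
Expanding by (2), and then adding conditioning by (1), gives
$$D(U_S\mid U_{-S},W)\le\sum_{i\in S}D(U_i\mid U_{-i},W).\tag{3}$$

For a protocol with fixed coins, let $\mathbb P$ be the law of $(X,Y)$ when $X\sim\mu$. Its *information density* is
$$Z(x,y)=\ln\frac{\mathbb P(x\mid y)}{\mu(x)}.$$
If $(X,Y)$ instead has a law $\Pi\ll\mathbb P$, then nonnegativity of $\mathrm{KL}(\Pi(\cdot\mid y)\|\mathbb P(\cdot\mid y))$ gives
$$D(X\mid Y)\ge\mathbb E_\Pi Z .\tag{4}$$

**Lemma 2.1** ([DFH+15]). *If $\mathbb P[Z>k]\le\beta$, then $I^\beta_\infty(X;Y)\le k$.*

The coins are independent of the data. A tail bound on $Z$ for every value of the coins therefore also holds when the coins are random and included in the output.

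**Lemma 2.2.** *A batch of independently randomized $\epsilon_l$-differentially private tests with outputs in $\{\pm1\}$ is a post-processing of one Gaussian round with budget $\pi\sum_l\epsilon_l^2$.*

*Proof.* Let $p_l(x)$ be the probability that test $l$ outputs $1$. If $p_l$ ever equals $0$ or $1$, the test is constant and can be ignored. Otherwise, set $f(x)_l=\Phi^{-1}(p_l(x))$, where $\Phi$ is the normal distribution function, and output the signs of the noisy coordinates.

The Mills ratio is at most $\sqrt{\pi/2}$ on $[0,\infty)$. Hence $(\Phi^{-1})'(p)\le\sqrt{\pi/2}\,\big(\frac1p+\frac1{1-p}\big)$. Integrating shows that coordinate $l$ changes by at most $\sqrt{2\pi}\,\epsilon_l$ between neighbors. ∎

## 3 Max-Information for $m$-Round Gaussian Protocols

**Theorem 3.1.** *There is an absolute constant $C$ such that the following holds. Let $\rho\le1$, $K\ge1$, $\theta\in(0,1/2]$ and $\beta\in(0,1)$. Every $m$-round Gaussian protocol with budget $\rho$, on every product distribution, satisfies $\mathbb P[Z>k]\le\beta$ for*
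$$k=\left(\tfrac12+3\theta\right)K+C\theta^{-2}K_m\ln(e/\beta).$$
*In particular, its $\beta$-approximate max-information is at most $k$.*

We fix the coins. Conditioning on $\{Z>k\}$ gives a law under which the data need not be independent and the noise need not be Gaussian. By (4), it suffices to bound $D(X\mid Y)$ under this law.

To do so, we maintain a *shadow dataset* that is close to $X$ and better behaved. We split each answer into a true Gaussian answer about the shadow and a remainder. The information in the remainder is quadratic in the distance from $X$ to the shadow. Repairing its effect moves the shadow by a distance linear in that information. So each round squares the error term, which accounts for the exponent $2^{-m}$.

**Definition 3.2.** A random dataset $U$ is *$(\kappa,b)$-flat given $W$* if
$$D(U_S\mid U_{-S},W)\le\kappa|S|+b\qquad\text{for all }S\subseteq[n].$$

The next two claims show that a Gaussian answer increases $\kappa$, while arbitrary information increases $b$.

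**Claim 3.3.** *Let $U$ be $(\kappa,0)$-flat given $W$. Let $f$ be determined by $W$ and have squared sensitivity at most $2\rho'$. Put $Y'=f(U)+\sqrt{1-\theta}\,G$, where $G\sim\mathcal N$ is independent of $(U,W)$. Then $U$ is $\big(\kappa+\frac{\rho'}{2(1-\theta)},0\big)$-flat given $(W,Y')$.*

*Proof.* Let $\bar f=\mathbb E[f(U)\mid U_{-i},W]$. Two conditionally independent copies of $U$ given $(U_{-i},W)$ are neighbors or equal, so $\mathbb E\|f(U)-\bar f\|^2\le\rho'$. Comparing with a Gaussian centered at $\bar f$ (Fact A.1) gives
$$I(U_i;Y'\mid U_{-i},W)\le\frac{\mathbb E\|f(U)-\bar f\|^2}{2(1-\theta)}\le\frac{\rho'}{2(1-\theta)}.$$
By (1), the claim holds for singletons. By (3), it holds for all sets. ∎

**Claim 3.4.** *If $U$ is $(\kappa,0)$-flat given $W$ and $I(U;W'\mid W)\le b$, then $U$ is $(\kappa,b)$-flat given $(W,W')$.*

*Proof.* Combine (1) with $I(U_S;W'\mid U_{-S},W)\le I(U;W'\mid W)$. ∎

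Claim 3.3 requires $b=0$. We restore this condition by changing a few entries.

**Lemma 3.5** (Repair). *Let $U$ be $(\kappa,b)$-flat given $W$, where $\kappa,b\ge0$. Let $\Delta>0$ and $\kappa'=\kappa+\Delta$. From $(U,W)$ and fresh randomness one can generate a dataset $V$ that is $(\kappa',0)$-flat given $W$ and satisfies*
$$D(U\mid W)-D(V\mid W)\le\frac{\kappa'b}{\Delta},\qquad \|\operatorname{dist}(U,V)\|_{L^2}\le1+\frac{b\sqrt{\kappa'}}{\Delta}.$$

*Proof.* Write $F(S)=D(U_S\mid U_{-S},W)$, and choose $S$ to maximize $F(S)-\kappa'|S|$. Comparison with the empty set gives $\kappa'|S|\le F(S)\le\kappa|S|+b$. Hence
$$|S|\le b/\Delta,\qquad F(S)\le\kappa'b/\Delta .$$

Set $V_{-S}=U_{-S}$. For $i\in S$ in increasing order, let $\nu_i$ be the conditional law of $U_i$ given $W$, $U_{-S}$ and the earlier coordinates of $U_S$. Draw $(U_i,V_i)$ from a maximal coupling of $\nu_i$ and $P_i$. This preserves the law of $(U,W)$, so $V$ can equivalently be sampled given $(U,W)$. Moreover, $V_S\sim\mu_S$ is independent of $(U_{-S},W)$.

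By this independence and (2), $D(V\mid W)=D(U\mid W)-F(S)$. Likewise, for every $T\subseteq[n]$,
$$D(V_T\mid V_{-T},W)=D(U_{T\setminus S}\mid U_{-(S\cup T)},W)=F(S\cup T)-F(S)\le\kappa'|T\setminus S|,$$
where the inequality uses the choice of $S$.

It remains to bound the distance. Let $\tau_i$ be the total variation distance between $\nu_i$ and $P_i$. Pinsker's inequality and (2) give $\sum_{i\in S}\mathbb E\tau_i^2\le F(S)/2$. By Cauchy–Schwarz,
$$\Big\|\sum_{i\in S}\tau_i\Big\|_{L^2}\le a:=\sqrt{|S|F(S)/2}\le\frac b\Delta\sqrt{\kappa'/2}.$$
The variables $\mathbf 1[U_i\ne V_i]-\tau_i$ are martingale differences. Their sum has second moment at most $\mathbb E\sum_i\tau_i\le a$. Thus $\|\operatorname{dist}(U,V)\|_{L^2}\le a+\sqrt a\le1+\sqrt2\,a$. ∎

Next we extract true Gaussian noise from noise that has been distorted by conditioning.

**Lemma 3.6** (Splitting). *Let $N$ be a random vector with $h=\mathrm{KL}(\mathrm{law}(N)\|\mathcal N)<\infty$, and let $\theta\in(0,1)$. There is a coupling of $N$ with $G\sim\mathcal N$ such that, for every fixed vector $v$, the variable $H=(v+N-\sqrt{1-\theta}\,G)/\sqrt\theta$ satisfies*
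$$\mathbb E\,\mathrm{KL}\big(\mathrm{law}(H\mid G)\,\|\,\mathcal N\big)\le\frac2\theta\big(\|v\|^2+2h\big).$$

*Proof.* Take an independent $N'\sim\mathcal N$ and rotate:
$$A=\sqrt{1-\theta}\,N+\sqrt\theta\,N',\qquad A'=\sqrt\theta\,N-\sqrt{1-\theta}\,N'.$$
Then $N=\sqrt{1-\theta}\,A+\sqrt\theta\,A'$. By rotation invariance and the chain rule, $h=h_1+h_2$, where
$$h_1=\mathrm{KL}(\mathrm{law}(A)\|\mathcal N),\qquad h_2=\mathbb E\,\mathrm{KL}(\mathrm{law}(A'\mid A)\|\mathcal N).$$
Theorem A.2 gives $G\sim\mathcal N$ with $\mathbb E\|A-G\|^2\le2h_1$. We take $G$ conditionally independent of $A'$ given $A$.

Now $H=A'+w$, where $w=(v+\sqrt{1-\theta}(A-G))/\sqrt\theta$ is determined by $(A,G)$. Applying Fact A.3 conditionally on $(A,G)$ gives
$$\mathbb E\,\mathrm{KL}\big(\mathrm{law}(H\mid A,G)\|\mathcal N\big)\le2h_2+\mathbb E\|w\|^2\le2h_2+\frac2\theta\big(\|v\|^2+2h_1\big).$$
By convexity, removing the conditioning on $A$ can only decrease the left side. ∎

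We now combine these steps over all rounds.

**Lemma 3.7.** *Let $\rho\le1$, $\theta\in(0,1/2]$ and $\zeta\ge1088/\theta$. If $(X,Y)\sim\Pi$ and $\mathrm{KL}(\Pi\|\mathbb P)\le r$, then*
$$D(X\mid Y)\le\left(\tfrac12+3\theta\right)K+2176\,\theta^{-2}K_m(1+r).$$

*Proof.* **Parameters.** Define
$$c=\max\Big\{\theta,\frac{1088(1+r)}{\theta^2\zeta}\Big\},\qquad\Delta_j=2^{-j}c\rho,\qquad B_j=\frac{\theta^2c\,\zeta^{2^j}}{1088\cdot4^j}.$$
Then
$$B_0\ge\max\{1+r,\theta c\},\qquad B_j=\frac{68\cdot4^jB_{j-1}^2}{\theta^2c}\ge\frac{68\cdot4^j}{\theta}B_{j-1},\tag{5}$$
where the last inequality follows inductively from $B_{j-1}\ge\theta c$. Also define
$$\kappa_j=\sum_{l\le j}\Big(\Delta_l+\frac{\rho_l}{2(1-\theta)}\Big),\qquad \bar\kappa=\left(\tfrac12+\theta+c\right)\rho .$$
We have $\kappa_j\le\bar\kappa\le2c\rho/\theta$.

**Construction.** We build shadows $U^j$ and side information $W_j$, containing $Y_1,\dots,Y_j$, such that
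$$U^j\text{ is }(\kappa_j,B_j)\text{-flat given }W_j.\tag{6}$$
Start with $U^0=X$ and trivial $W_0$. Then (6) holds because $D(X_S\mid X_{-S})\le D(X)\le r$.

In round $j$, apply Lemma 3.5 to $(U^{j-1},W_{j-1})$ with $\Delta=\Delta_j$, and call the result $U^j$. It is $(\kappa_{j-1}+\Delta_j,0)$-flat given $W_{j-1}$. By the triangle inequality and $\rho\le1$,
$$\sqrt\rho\,\|\operatorname{dist}(X,U^j)\|_{L^2}\le\sum_{l\le j}\Big(1+\frac{B_{l-1}\sqrt{\rho\bar\kappa}}{\Delta_l}\Big)\le j+2^{j+1}B_{j-1}\sqrt{\frac2{\theta c}}.\tag{7}$$

Let $\mathcal F_j$ consist of $X$, $Y_{<j}$ and all auxiliary variables constructed so far, including $U^j$. The auxiliary variables were generated from $(X,Y_{<j})$ and fresh randomness. Therefore $N_j=Y_j-f_j(X)$ has the same conditional law given $\mathcal F_j$ as given $(X,Y_{<j})$. By the chain rule for $\mathrm{KL}(\Pi\|\mathbb P)$, the expected divergence of this law from $\mathcal N$ is at most $r$.

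Apply Lemma 3.6 to this conditional law, with $v=f_j(X)-f_j(U^j)$. We obtain $G_j\sim\mathcal N$ independent of $\mathcal F_j$, and a remainder $H_j$. Set
$$Y_j'=f_j(U^j)+\sqrt{1-\theta}\,G_j,\qquad W_j=(W_{j-1},Y'_j,Y_j).$$
Then $Y_j=Y'_j+\sqrt\theta H_j$ and $\|v\|^2\le2\rho\operatorname{dist}(X,U^j)^2$. By Fact A.1, convexity and (7),
$$\begin{aligned}
I(X,U^j;Y_j\mid W_{j-1},Y_j')&\le\mathbb E\,\mathrm{KL}\big(\mathrm{law}(H_j\mid\mathcal F_j,G_j)\,\|\,\mathcal N\big)\\
&\le\frac4\theta\Big(\rho\,\mathbb E\operatorname{dist}(X,U^j)^2+r\Big)\\
&\le\frac4\theta\Big(2j^2+r+\frac{16\cdot4^jB_{j-1}^2}{\theta c}\Big)\le B_j .
\end{aligned}\tag{8}$$
The last step uses (5) and $2j^2+r\le4^j(1+r)\le4^jB_{j-1}^2/(\theta c)$.

The query $f_j$ is determined by $W_{j-1}$. So Claim 3.3 shows that $U^j$ is $(\kappa_j,0)$-flat given $(W_{j-1},Y'_j)$. Claim 3.4 and (8) then give (6).

**Information about $X$.** Given $(U^j,W_{j-1})$, the variable $Y'_j$ is independent of $X$. Thus
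$$\begin{aligned}
I(X;Y'_j\mid W_{j-1})&\le I(U^j;Y'_j\mid W_{j-1})\\
&\le D(U^j\mid W_j)-D(U^j\mid W_{j-1})\\
&\le D(U^j\mid W_j)-D(U^{j-1}\mid W_{j-1})+B_j .
\end{aligned}$$
The last step uses Lemma 3.5 and $\bar\kappa B_{j-1}/\Delta_j\le2^{j+1}B_{j-1}/\theta\le B_j$. Add (8) and sum over $j$. Since $U^0=X$, this gives
$$D(X\mid Y)\le D(X\mid W_m)\le D(U^m\mid W_m)+2\sum_{j=1}^mB_j\le n\bar\kappa+5B_m,$$
by (6) with $S=[n]$ and the growth in (5). Finally, $\zeta^{2^m}=K$ implies $5B_m\le cK$. Hence $D(X\mid Y)\le(\frac12+\theta+2c)K$, which is at most the stated bound. ∎

When $\zeta$ is small, we use a bound that holds for any number of rounds.

**Lemma 3.8.** *If $\rho\le1$ and $K\ge1$, then $\mathbb P[Z>37K\ln(e/\beta)]\le\beta$.*

*Proof.* Put $r=\ln(1/\beta)$ and $k=37K(1+r)$, and suppose that $\mathbb P[Z>k]>\beta$. Let $w=\min\{1,e^{Z-k}\}$ and $\Pi=w\mathbb P/\mathbb E_{\mathbb P}w$. Then $\mathbb E_{\mathbb P}w>\beta$ and $\Pi\le e^r\mathbb P$. Under $\Pi$, inequality (4) and Jensen's inequality give
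$$D(X\mid Y)\ge k-\mathbb E_\Pi\ln(1/w)\ge k-\ln\mathbb E_\Pi[1/w]>k-r.\tag{9}$$

Let $L_y$ be the density of $\Pi(\cdot\mid y)$ with respect to $\mu$. Fix $i$, and obtain $X'$ from $X$ by resampling entry $i$ independently from $P_i$. Define
$$\xi=\ln\frac{L_Y(X)}{L_Y(X')},\qquad\ell=Z(X,Y)-Z(X',Y).$$
Up to a term depending only on $y$, we have $\ln L_y=Z+\min\{0,Z-k\}$. This is an increasing $2$-Lipschitz function of $Z$, so $\xi_+\le2\ell_+$. Therefore
$$D(X_i\mid X_{-i},Y)\le\mathbb E_\Pi\xi=\mathbb E_\Pi\big[\xi_+(1-e^{-\xi_+})\big]\le4\,\mathbb E_\Pi\ell_+^2 .$$
The first step is Jensen's inequality. The equality pairs $(x,x',y)$ with $(x',x,y)$, whose probabilities are in ratio $e^\xi$.

With $v_j=f_j(X)-f_j(X')$, we have $\ell=\sum_j\big(\langle v_j,N_j\rangle+\|v_j\|^2/2\big)$ and $\sum_j\|v_j\|^2\le2\rho$. Under $\mathbb P$, the Gaussian martingale bound gives $\mathbb P[\ell>\rho+2\sqrt{\rho t}]\le e^{-t}$ for $t\ge0$. Hence $\Pi[\ell>\rho+2\sqrt{\rho(r+t)}]\le e^{-t}$, and
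$$\big(\mathbb E_\Pi\ell_+^2\big)^{1/2}\le\rho+2\sqrt{\rho(1+r)}\le3\sqrt{\rho(1+r)}.$$
By (3), $D(X\mid Y)\le36K(1+r)\le k-r$, which contradicts (9). ∎

*Proof of Theorem 3.1.* Take $C=21000$. If $\zeta<1088/\theta$, then $37K\le C\theta^{-2}K_m$, and Lemma 3.8 applies.

Otherwise, suppose that $\mathbb P[Z>k]>\beta$, and let $\Pi=\mathbb P(\cdot\mid Z>k)$. Then $\mathrm{KL}(\Pi\|\mathbb P)\le\ln(1/\beta)$, so Lemma 3.7 gives $D(X\mid Y)\le k$ under $\Pi$. But (4) gives $D(X\mid Y)>k$, a contradiction. The final statement follows from Lemma 2.1. ∎

## 4 A Matching Lower Bound for Every Number of Rounds

We construct a protocol that, on an event of probability about $e^{-b}$, finds a vector strongly correlated with the data.

**Theorem 4.1.** *Let $K\ge K_0$, $m\ge1$, $b\ge8$ and $K_mb\le n$. Put $k=10^{-6}K_mb$. There is a protocol with input $x\in\{\pm1\}^n$ that selects a vector $\hat v\in\{\pm1\}^n$, and for each $x$ there is an event $\mathcal E_x$ in the space of its data-independent coins, such that:*

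1. *the protocol consists of $m$ batches of pure differentially private tests, and can be implemented as an $m$-round Gaussian protocol with budget $\rho$;*
2. *$\Pr[\mathcal E_x]\ge e^{-b}/2$;*
3. *on input $x$, we have $\Pr\big[\langle x,\hat v\rangle\ge\sqrt{kn}/2\;\big|\;\mathcal E_x\big]\ge0.9$.*

For uniform $X$ and fixed $v$, Hoeffding's inequality gives
$$\Pr\big[\langle X,v\rangle\ge\sqrt{kn}/2\big]\le e^{-k/8}.\tag{10}$$
Under the uniform null hypothesis, the selected statistic $\langle\cdot,\hat v\rangle$ therefore has $p$-value at most $e^{-k/8}$ with probability at least $0.45e^{-b}$.

The protocol gives every candidate $v$ a low-sensitivity score. On $\mathcal E_x$, one candidate is likely to lead by about $b$. A lead of $g$ lets us learn a number of bits about the leader proportional to $g^2$. These bits eliminate competitors, leaving a lead proportional to $g^2$ for the next round.

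### 4.1 Preliminaries for Exponential Races

Set $\eta=\sqrt{k/n}\le10^{-3}$. For $v\in\{\pm1\}^n$, define
$$q_x(v)=\prod_{i=1}^n\frac{1+\eta x_iv_i}2,\qquad s_v(x)=\ln\frac{q_x(v)}{E_v},$$
where the $E_v$ are independent exponential variables of mean $1$. Each score changes by at most $\ln\frac{1+\eta}{1-\eta}\le3\eta$ between neighbors. For fixed $x$, let $v^*$ be the candidate with the highest score, and let $s^*$ be that score.

**Lemma 4.2.** *The variables $v^*$ and $e^{-s^*}$ are independent. The first has law $q_x$, and the second is exponential with mean $1$. Conditionally on $(v^*,s^*)$, every $v\ne v^*$ satisfies*
$$\Pr[E_v\le t]\le t\quad(t\ge0),\qquad\Pr[s_v(x)>t]\le q_x(v)e^{-t}\quad(t\in\mathbb R).$$

*Proof.* The variables $E_v/q_x(v)$ are independent exponentials whose rates sum to $1$. The laws and independence of their minimum and minimizer are standard. By memorylessness, conditioning on these adds a nonnegative constant to each remaining $E_v$. This gives the first inequality, which implies the second. ∎

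### 4.2 Proof of Theorem 4.1

Let $b_j=2^jb\,\zeta^{2^j-1}$ and $d_j=\lceil32b_j\rceil$. Then
$$b_0=b,\qquad b_j\ge2^jb,\qquad b_m\ge K_mb\ge4k,\qquad\frac{b_j}{b_{j-1}^2}=2^{2-j}\frac\zeta b .\tag{11}$$
Since $K_m\ge\sqrt K$, we can choose $K_0$ so that $k\ge32b$.

> **Algorithm 1.** Input: $x\in\{\pm1\}^n$.
>
> 1. Draw the coins: the variables $E_v$, and independent uniform strings $c_j(v)\in\{\pm1\}^{d_j}$ for all $j$ and $v$.
> 2. Set $A_0=\{v:E_v\le2^{-n}e^{2k}\}$.
> 3. For $j=1,\dots,m$:
>    - For $v\in A_{j-1}$, define the truncated lead
> $$\omega_v(x)=\min\Big\{1,\frac2{b_{j-1}}\Big(s_v(x)-\max_{v'\in A_{j-1}\setminus\{v\}}s_{v'}(x)\Big)_+\Big\},$$
> where $\max\emptyset=-\infty$.
>    - Run $d_j$ independent tests $T_{j,l}\in\{\pm1\}$ with
> $$\Pr[T_{j,l}=1]=\frac12+\frac14\sum_{v\in A_{j-1}}\omega_v(x)\,c_j(v)_l .$$
>    - Set $A_j=\{v\in A_{j-1}:\langle c_j(v),T_j\rangle\ge d_j/4\}$.
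> 4. If $A_m$ has exactly one element, select it. Otherwise select the all-ones vector.

*Proof of part 1.* The set $A_{j-1}$ is determined by the coins and the earlier answers. For each $x$, at most one $\omega_v(x)$ is nonzero, so every test probability lies in $[1/4,3/4]$.

Between neighbors, at most two of the $\omega_v$ change, each by at most $12\eta/b_{j-1}$. A test probability therefore changes by at most $6\eta/b_{j-1}$. Each test in round $j$ is thus $\epsilon_j$-differentially private for $\epsilon_j=24\eta/b_{j-1}$.

By Lemma 2.2, (11) and the identity $\eta^2\zeta/b=10^{-6}\rho$, the required budget is at most
$$\pi\sum_jd_j\epsilon_j^2\le\pi\cdot33\cdot576\cdot\frac{4\eta^2\zeta}b<\rho .\qquad∎$$

*Proof of part 2.* Let $\mathcal E_x=\{s^*\ge b\}$. By Lemma 4.2, its probability is $1-\exp(-e^{-b})\ge e^{-b}/2$. ∎

*Proof of part 3.* Condition on $\mathcal E_x$. Consider an *ideal run* in which every test uses the probability $\frac12+\frac14c_j(v^*)_l$. Couple it to the real run by using the same coins and the same uniform random variable for each test.

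In the ideal run, given all the $E_v$, the answers are independent of $c_j(v)$ for $v\ne v^*$. By Hoeffding's inequality, each such $v$ passes the check in round $j$ with conditional probability at most $e^{-d_j/32}\le e^{-b_j}$. Similarly, $v^*$ fails that check with probability at most $e^{-b_j}$.

We bound four bad events in the ideal run.

(a) *The inner product $\langle x,v^*\rangle$ lies outside $[\eta n/2,2\eta n]$.* By Lemma 4.2 it is a sum of $n$ independent signs of mean $\eta$. This event has probability at most $2e^{-k/8}$.

(b) *The candidate $v^*$ fails some check.* This has probability at most $\sum_{j\ge1}e^{-b_j}$.

(c) *For some $0\le j<m$, a candidate $v\in A_j\setminus\{v^*\}$ has score above $b-b_j/2$.* By Lemma 4.2, the expected number of such candidates is at most $e^{-b/2}$ for $j=0$, and at most $e^{-b_j}e^{b_j/2-b}$ for $j\ge1$. This event has probability at most $\sum_{j\ge0}e^{-b_j/2}$.

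(d) *The set $A_m\setminus\{v^*\}$ is nonempty.* By Lemma 4.2 and (11), its expected size is at most $e^{2k}e^{-b_m}\le e^{-2k}$.

These probabilities sum to less than $0.1$. Suppose that none of the four events occurs. Then
$$E_{v^*}\le q_x(v^*)\le2^{-n}e^{\eta\langle x,v^*\rangle}\le2^{-n}e^{2k},$$
so $v^*\in A_0$. Since (b) does not occur, $v^*$ belongs to every $A_j$. Since (c) does not occur and $s^*\ge b$, it leads the rest of $A_j$ by at least $b_j/2$ for each $j<m$. Thus $\omega_{v^*}(x)=1$ in every round.

By induction on the rounds, the real and ideal runs coincide. Since (d) does not occur, $\hat v=v^*$. Finally, $\langle x,v^*\rangle\ge\eta n/2=\sqrt{kn}/2$. ∎

### 4.3 The Leading Constant

**Lemma 4.3.** *For $K\ge1$, there are a one-round protocol with budget $\rho$, an i.i.d. data distribution and an event $\mathcal O$ such that*
$$\Pr[(X,Y)\in\mathcal O]\ge0.84,\qquad\Pr[X\otimes Y\in\mathcal O]\le0.34\,e^{\sqrt K-K/2}.$$
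*In particular, $\mathcal I_m(n,\rho,\beta)\ge K/2-\sqrt K$ for all $m\ge1$ and $\beta\le1/2$.*

*Proof.* Let $X$ be uniform on $[q]^n$, and let $f(x)_{i,u}=\sqrt\rho\,\mathbf 1[x_i=u]$. The squared sensitivity of $f$ is $2\rho$. Define
$$\mathcal O=\Big\{(x,y):n^{-1/2}\sum_iy_{i,x_i}\ge\sqrt K-1\Big\}.$$
Under the joint law, the statistic is normal with mean $\sqrt K$ and variance $1$. So $\mathcal O$ has probability $\Phi(1)>0.84$.

An independent copy of $X$ disagrees with $X$ in every entry, except with probability at most $n/q$. When it does, the statistic is standard normal. The probability under the product law is therefore at most $\frac12e^{-(\sqrt K-1)^2/2}+n/q$. This is below the stated bound for large $q$. ∎

## Appendix A. Probabilistic Tools

**Fact A.1.** *For every family of distributions $Q_w$,*
$$I(U;H\mid W)\le\mathbb E\,\mathrm{KL}\big(\mathrm{law}(H\mid U,W)\,\|\,Q_W\big).$$

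The right side exceeds the left by $\mathbb E\,\mathrm{KL}(\mathrm{law}(H\mid W)\|Q_W)$.

**Theorem A.2** ([Tal96]). *Every random vector $A\in\mathbb R^d$ can be coupled with $G\sim\mathcal N$ so that $\mathbb E\|A-G\|^2\le2\,\mathrm{KL}(\mathrm{law}(A)\|\mathcal N)$.*

One can use the coordinate-by-coordinate quantile coupling. It depends measurably on the law of $A$, so it can be applied to conditional laws.

**Fact A.3.** *For a random vector $A$ and a fixed vector $w$,*
$$\mathrm{KL}(\mathrm{law}(A+w)\|\mathcal N)\le2\,\mathrm{KL}(\mathrm{law}(A)\|\mathcal N)+\|w\|^2.$$

*Proof.* We may assume that the right side is finite. Translation changes the divergence by $\langle w,\mathbb EA\rangle+\|w\|^2/2$, which is at most $\|\mathbb EA\|^2/2+\|w\|^2$. By Theorem A.2, $\|\mathbb EA\|^2/2\le\mathrm{KL}(\mathrm{law}(A)\|\mathcal N)$. ∎

## Appendix B. Omitted Proofs

*Proof of Theorem 1.3.* The upper bound in part 1 is Theorem 3.1 with $\theta=1/2$.

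For the lower bound, put $b=\ln(1/(5\beta))$. Lemma 4.3 gives $\Omega(K)$, which suffices when $b<8$. When $b\ge8$, apply Theorem 4.1 to uniform data. The event $\langle X,\hat v\rangle\ge\sqrt{kn}/2$ has probability at least $2\beta$ under the joint law. By (10), it has probability at most $e^{-k/8}$ under the product law. Since $k\ge32b$ and $\ln(1/\beta)\le2b$,
$$I_\infty^\beta\ge k/8-\ln(1/\beta)\ge k/16=\Omega(K_m\ln(1/\beta)).$$

For part 2, apply Theorem 3.1 with $\theta=(\ln(e/\beta)/\zeta)^{1/3}\to0$, together with Lemma 4.3. ∎

*Proof of Corollary 1.4.* Theorem 3.1 with $\beta=\alpha/2$ gives a valid correction of the stated size.

Conversely, in Lemma 4.3 select as test statistic the indicator of $\mathcal O_Y=\{x:(x,Y)\in\mathcal O\}$. When $X\in\mathcal O_Y$, its $p$-value is $\mu(\mathcal O_Y)$. By Markov's inequality, $\mu(\mathcal O_Y)\le3.4e^{\sqrt K-K/2}$ with probability at least $0.9$. A threshold this large would give a false discovery with probability at least $0.74$. Hence $\gamma(\alpha)\le e^{-\Omega(K)}$.

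This suffices if $b=\ln(1/(5\alpha))<8$. Otherwise, Theorem 4.1 and (10) give a $p$-value at most $e^{-k/8}$ with probability at least $2\alpha$. Hence also $\gamma(\alpha)<e^{-k/8}$. ∎

*Proof of Corollary 1.5.* Fix the coins of the Gaussian protocols. For each message $a\in\{0,1\}^s$, let $p_a(y\mid x)$ be the transcript density of the corresponding protocol. Let $p_a(y)$ be its average under $\mu$, and let $Z_a=\ln(p_a(y\mid x)/p_a(y))$. Take $k'$ from Theorem 3.1 with $\theta=1/2$ and failure probability $\beta2^{-s-1}$.

Let $M$ be the actual message. Since $\Pr[M=a\mid X]\le1$, summing over $a$ gives $\Pr[Z_M(X,Y)>k']\le\beta/2$. Let $R(a,y)$ be the density of $(M,Y)$. Then $\mathbb E[p_M(Y)/R(M,Y)]\le2^s$, so this ratio exceeds $2^{s+1}/\beta$ with probability at most $\beta/2$. Outside these two events, the information density of the composition is at most
$$Z_M(X,Y)+\ln\frac{p_M(Y)}{R(M,Y)}\le k'+\ln(2^{s+1}/\beta).$$
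Lemma 2.1 gives the upper bound.

For the lower bound, Lemma 4.3 gives $\Omega(K)$, which suffices when $s<16$. Otherwise, put $b=s\ln2-3\ge8$, and draw $2^s$ independent copies of the coins in Theorem 4.1. The first algorithm names the first copy for which $\mathcal E_x$ holds, or an arbitrary copy if there is none. The second runs Algorithm 1 with that copy.

A suitable copy exists except with probability at most $\exp(-e^3/2)<0.01$. When one exists, the chosen copy is distributed as the coins conditioned on $\mathcal E_x$. Thus $\langle x,\hat v\rangle\ge\sqrt{kn}/2$ with probability at least $0.89$. By averaging, some fixed choice of the copies achieves this for uniform $X$. By (10), the resulting composition satisfies
$$I_\infty^{1/2}\ge k/8+\ln0.39=\Omega(K_ms).\qquad∎$$
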